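# Flexible Out-of-Sample Embedding in Nearly Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An embedding method solves the out-of-sample problem if it can place new points without moving the old ones. Linear projections do this, and a random projection preserves n points in O(log n) dimensions. However, its guarantee is lost when the new points depend on the embedding, and so is the guarantee of every fixed nonlinear map. We prove that a flexible embedding overcomes this obstacle at almost no asymptotic cost in dimension. Our deterministic online method embeds n adversarially chosen points into (log n)^{1+o(1)} dimensions, preserves all inner products to any fixed accuracy, and is linear on the training data. If points can be deleted and at most k are alive at once, the factor log n improves to log k + log log n. A second, shift-invariant method preserves every distance, raised to any fixed power β < 1, within a factor 1 ± ε in (log n)^{1+o(1)} dimensions. Even offline methods need Ω(log n) dimensions.

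## 1 Introduction

Many learning systems store a low-dimensional embedding of their data and keep adding points to it. Nonlinear methods such as Laplacian Eigenmap define the embedding only on the training set. Locality Preserving Projections (LPP) [9] handles new points by imposing the linear model $F=X^TW$. Nie, Cai and Huang [20] argued that this model is too rigid, and that an embedding should be shift invariant and keep both local and global structure. They let the training embedding $F$ deviate from $X^TW$, but new points are still mapped by $W$.

Two problems remain. First, new points need not be independent of the embedding. They may be queries chosen after earlier answers were seen, and a linear map is defeated by one vector in its kernel. Second, new points must be placed correctly relative to each other, not only relative to the training set. No fixed map that reduces the dimension by more than a constant factor can always do this (Proposition 1). One can instead fit each new point to the points already placed. But a new point then inherits their errors, and the errors can grow with every insertion.

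In this paper we show that this growth can be avoided. We obtain a Johnson–Lindenstrauss (JL) lemma that is online and deterministic, with a dimension only slightly above the offline one. To our knowledge, no bound of the form $n^{o(1)}$ was known for this problem when the input dimension is unrestricted.

The method uses a new linear map in every round. It splits each point into a few nearly orthogonal pieces, and sends each piece through a map that was chosen when the piece was already a short combination of known points. The main difficulty is to make two points use the same maps for the pieces they share.

## 2 Out-of-Sample Extensions Revisit

### 2.1 Review of Related Embedding Methods

The JL lemma [12] embeds $n$ points into $O(\varepsilon^{-2}\log n)$ dimensions by a random linear map. It works online if the points are independent of the map. Linear sketches fail under adaptive queries [8]. Adaptive distance queries can be answered by a data structure [6], but such a structure does not output an embedding. Online embeddings of general metrics are studied in [10,19].

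Kernel extensions [4] give a fixed nonlinear map for new points. Terminal embeddings [17,18] preserve the distance from every possible new point to every training point, but not the distance between two new points. The outer bi-Lipschitz extension of [17] controls all pairs. It adds dimensions and may triple the distortion each time it is applied.

One can also ask to preserve only neighboring pairs [2], or only the edges of a given graph [11]. For a graph of treewidth $w$, the inner products on the edges can be preserved exactly in $w+1$ dimensions [15].

### 2.2 The Out-of-Sample Property

Data in $\mathbb R^d$ arrive in at most $n\ge4$ rounds. In each round a nonempty batch arrives, and each of its points $x_i$ must receive a final image $f_i\in\mathbb R^m$. The first batch is the training set. Between rounds, any points may be deleted. A point is *alive* from its arrival to its deletion, and at most $k\ge2$ points are alive in any round. Two points are *neighbors* if they are alive in a common round. In particular, each point is its own neighbor.

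The method knows $n$ and $k$. Arrivals and deletions are chosen by an adversary who knows the method and all its earlier choices. We require

$$|\langle f_i,f_j\rangle-\langle x_i,x_j\rangle|\le\varepsilon\|x_i\|\|x_j\|\quad\text{for all neighbors }i,j. \tag{1}$$

Below, $\log$ has base 2, $\log^*$ is the iterated logarithm, and $c,C$ are positive absolute constants whose values may change.

**Proposition 1.** *Let $\varepsilon\le1/4$. Every method satisfying (1) needs $m\ge c\min\{d,\log k\}$. A method that applies one fixed function to all points after training needs $m\ge cd$.*

**Proof:** There are $2^{cd}$ unit vectors with pairwise inner products at most $1/4$. If (1) holds on a set of them, their images have squared norms at most $5/4$ and squared distances at least $1/2$. By a volume comparison, the set has at most $C^m$ elements. Any method must handle any $k$ of the vectors together. A fixed function must handle every pair of them, hence all of them. □

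The same argument gives these lower bounds for the guarantee (2) below.

## 3 Flexible Locality and Globality Preserving Embedding

By Proposition 1, the image of a point must be allowed to depend on the points that came before it. Our main theorem says that this flexibility is enough.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and all $d,k,n$, there is a deterministic method satisfying (1) with*

$$m\le\Gamma\cdot(\log k+\log\log n),\qquad \Gamma=\exp\exp\big(C^{\log^*n}/\varepsilon^2\big).$$

*On the training set the embedding is linear, that is, $F=X^TW$.*

For fixed $\varepsilon$, the factor $\Gamma$ grows more slowly than every fixed iterate of the logarithm. Thus $n$ points arriving one by one, with no deletions, need only $(\log n)^{1+o(1)}$ dimensions.

The error in (1) is additive, so it says little about very close points. The next theorem has a relative error at every scale.

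**Theorem 2.** *Fix $\varepsilon,\beta\in(0,1)$. There is a deterministic method that embeds any $n$ points of $\mathbb R^d$, arriving one by one, so that*

$$(1-\varepsilon)\|x_i-x_j\|^\beta\le\|f_i-f_j\|\le(1+\varepsilon)\|x_i-x_j\|^\beta\quad\text{for all }i,j. \tag{2}$$

*Its dimension is at most $\exp\exp(C_{\varepsilon,\beta}^{\log^*n})\log n=(\log n)^{1+o(1)}$.*

Every distance, from the smallest to the diameter, can therefore be read from the embedding with a small relative error. No bound on their ratio is assumed.

Both theorems apply to affinity graphs of unbounded degree. A graph has *tree-depth* at most $t$ if there is a rooted forest on its vertices in which every root path has at most $t$ vertices and every graph edge joins a vertex to one of its ancestors.

**Corollary 1.** *Fix $\varepsilon$ and $\beta$. Vectors indexed by a graph of tree-depth $t$ can be embedded in $(\log t)^{1+o(1)}$ dimensions so that (1) holds on every vertex and edge. The same is true for (2). For a graph with $n$ vertices and treewidth $w\ge1$, the dimension is $(\log w+\log\log n)^{1+o(1)}$.*

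**Proof:** Embed each vertex by giving its root path to the method. Since the method is deterministic and online, a vertex has the same image on every path through it. Each edge lies within one path. A graph of treewidth $w$ has a set of at most $w+1$ vertices whose removal leaves components of at most half its size. Stacking these sets recursively gives $t\le(w+1)(1+\log n)$. □

## 4 New Embedding Algorithm

### 4.1 Proposed Algorithm

Write each point as $x=\|x\|v$ with $\|v\|=1$, and output $\|x\|f(v)$. Hence we may assume that all points are unit vectors. Separate arrivals count as different points even if the vectors are equal. Let $t_v$ be the round in which $v$ arrives.

**Pieces.** Let $A_0(t)$ be the set of points alive in round $t$, and define

$$A_{r+1}(t)=\bigcup_{w\in A_r(t)}A_0(t_w).$$

These sets increase with $r$, are known in round $t$, and satisfy $|A_r(t)|\le k^{r+1}$. For an integer $L$ fixed below and $0\le s\le n$, put

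$$K_s(v)=\operatorname{conv}\big(\{0\}\cup\{\pm2^{-r}w:\ 0\le r\le2L,\ w\in A_r(t_v),\ t_w\le s\}\big).$$

Let $p_{s,l}(v)$ be the point of $2^lK_s(v)$ nearest to $v$. In $\mathbb R^{dL}$, define

$$P_sv=L^{-1/2}\big(p_{s,1}(v),\dots,p_{s,L}(v)\big),\qquad \bar v=L^{-1/2}(v,\dots,v).$$

Then $P_0v=0$, and $P_sv=\bar v$ for $s\ge t_v$. For an integer interval $I=(s,t]$, define

$$\Delta_Iv=P_tv-P_sv,\qquad \mu_v(I)=\|\bar v-P_sv\|^2-\|\bar v-P_tv\|^2.$$

The sets $K_s(v)$ increase with $s$. So $\mu_v$ is a probability measure on $[n]=\{1,\dots,n\}$, and

$$\operatorname{supp}\mu_v\subseteq\{t_w:\ w\in A_{2L}(t_v)\}\subseteq[t_v]. \tag{3}$$

**Schedules.** Let $h=\lceil\log n\rceil$. For $0\le j\le h$, divide $[2^h]$ into consecutive *blocks* of length $2^j$, and call $j$ their *level*. The *landmarks* of a block are its first element, its last element and, if $j\ge1$, the last element of its left half.

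A *schedule* for a probability measure $\mu$ on $[n]$ is a partition $\mathcal I_\mu$ of $[n]$ into at most $N$ intervals, together with a nonnegative vector $\phi_\mu(I)\in\mathbb R^n$ of norm at most 1 for each $I\in\mathcal I_\mu$. It says which rounds are used for each piece. We need three conditions.

- **(S1)** $\phi_\mu(I)$ has at most $N$ nonzero entries. If entry $t$ is nonzero, then $\max I\le t\le\max\operatorname{supp}\mu$, and $t$ is a landmark of a block that meets $\operatorname{supp}\mu$.
- **(S2)** For all $\mu,\nu$,
$$\sum_{I\in\mathcal I_\mu,\,J\in\mathcal I_\nu}\sqrt{\mu(I\cap J)\,\nu(I\cap J)}\,\big(1-\langle\phi_\mu(I),\phi_\nu(J)\rangle\big)\le\frac\varepsilon4.$$
- **(S3)** If $\mu$ is the point mass at 1, then $\{1\}\in\mathcal I_\mu$ and $\phi_\mu(\{1\})=e_1$.

Section 4.3 constructs such schedules with $N\le\exp(C^{\log^*n}/\varepsilon^2)$. Write $\mathcal I_v,\phi_v$ for the schedule of $\mu_v$, and set

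$$L=\lceil192N^2/\varepsilon\rceil,\qquad B=2^{L+2}N^2,\qquad \eta=\varepsilon/(2B^2).$$

**Linear maps.** An *atom of round $t$* is a vector in $\mathbb R^{dL}$ with a point of $A_{2L}(t)$ in one of its $L$ slots and zeros elsewhere. Let $R(t)$ be the set of landmarks of all blocks that contain $t_w$ for some $w\in A_{2L+1}(t)$. Since a point arrives in round $t$, these include all blocks containing $t$.

**Algorithm 1.** In round $t$:

1. Choose $M_t\in\mathbb R^{m\times dL}$ such that, for every $s\in R(t)$ with $s\le t$, every atom $a$ of round $t$ and every atom $a'$ of round $s$,
$$\big|\langle M_ta,M_sa'\rangle-\mathbf 1_{s=t}\langle a,a'\rangle\big|<\eta. \tag{4}$$
2. For each new point $v$, calculate $\mu_v$, its schedule, and $y_s(v)=\sum_{I\in\mathcal I_v}\phi_v(I)_s\,\Delta_Iv$.
3. Output $f(v)=\sum_{s\le t}M_s\,y_s(v)$.

By (S1) and (3), $y_s(v)=0$ for $s>t_v$, so Step 3 omits no term.

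### 4.2 Accuracy Analysis of the Algorithm

**Lemma 1.** *(a) If $w\in A_r(t)$ and $t_w\le s\le t$, then $w\in A_r(s)$. (b) If $u\in A_0(t)$, then $A_r(t_u)\subseteq A_{r+1}(t)$.*

**Proof:** Both parts follow by induction on $r$, and (b) is immediate from the definition. Part (a) holds for $r=0$ because lifetimes are intervals. For the inductive step, let $w\in A_0(t_{w'})$ with $w'\in A_r(t)$. If $t_{w'}\le s$, then $w'\in A_r(s)$, so $w\in A_{r+1}(s)$. Otherwise $t_w\le s<t_{w'}$, so $w\in A_0(s)$. □

The next lemma says that the nonlinear maps $P_s$ behave like nested orthogonal projections. Its proof is an energy increment argument, as in the Hilbert space form of the regularity lemma [16]. The averaging over logarithmic scales is in the spirit of [13].

**Lemma 2.** *For every interval $I$, $\|\Delta_Iv\|^2\le\mu_v(I)$. If $u,v$ are neighbors and $I,J$ are disjoint intervals, then $|\langle\Delta_Iu,\Delta_Jv\rangle|\le12/L$.*

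**Proof:** Let $s\le t$. Since $p_{s,l}(v)\in2^lK_t(v)$, the nearest point property gives

$$\|v-p_{s,l}(v)\|^2\ge\|v-p_{t,l}(v)\|^2+\|p_{t,l}(v)-p_{s,l}(v)\|^2.$$

Averaging over $l$ proves the first claim.

For the second claim, we show that

$$|\langle P_su,\ \bar v-P_tv\rangle|\le3/L\qquad(s\le t). \tag{5}$$

We may assume $t<t_v$, since otherwise the left side is zero. For $0\le l\le L$ write $p_l=p_{t,l}(v)$, $z_l=v-p_l$ and $a_l=\langle z_l,p_l\rangle$. The set $K_t(v)$ is convex and symmetric, so $\|z_l\|\le1$ and

$$|\langle z_l,y\rangle|\le a_l\quad\text{for all }y\in2^lK_t(v). \tag{6}$$

Taking $y=2p_{l-1}$ gives

$$\|z_{l-1}\|^2\ge\|z_l\|^2+2\langle z_l,p_l-p_{l-1}\rangle\ge\|z_l\|^2+a_l.$$

Hence $a_1+\dots+a_L\le1$.

Now let $\pm2^{-r}w$ be a generator of $K_s(u)$, so $w\in A_r(t_u)$ and $t_w\le s<t_v$. Then $w\in A_{r+1}(t_v)$, by Lemma 1(b) if $t_u\le t_v$ and by Lemma 1(a) otherwise. Thus the generator lies in $2K_t(v)$ if $r<2L$, and it has norm $4^{-L}$ if $r=2L$. So every point of $K_s(u)$ is within $4^{-L}$ of $2K_t(v)$. By (6),

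$$|\langle p_{s,l}(u),z_l\rangle|\le2a_l+2^{-L}.$$

Averaging over $l=1,\dots,L$ proves (5).

By symmetry, assume that $I=(s,s']$ precedes $J=(t,t']$. Then $\Delta_Iu=P_{s'}u-P_su$ and $\Delta_Jv=(\bar v-P_tv)-(\bar v-P_{t'}v)$. Their inner product consists of four terms, each bounded by (5). □

**Lemma 3.** *For neighbors $u,v$, we have $\big|\langle u,v\rangle-\sum_s\langle y_s(u),y_s(v)\rangle\big|\le\varepsilon/2$.*

**Proof:** The nonempty sets $I\cap J$, with $I\in\mathcal I_u$ and $J\in\mathcal I_v$, partition $[n]$ into at most $2N$ intervals, which we call cells. For a cell $E=I\cap J$, write $\phi_u(E)=\phi_u(I)$ and $\phi_v(E)=\phi_v(J)$. The increments telescope, and $\langle\bar u,\bar v\rangle=\langle u,v\rangle$. So the difference in the statement equals

$$\sum_{E,E'}\langle\Delta_Eu,\Delta_{E'}v\rangle\,\big(1-\langle\phi_u(E),\phi_v(E')\rangle\big).$$

The last factor lies in $[0,1]$. By Lemma 2, the terms with $E\ne E'$ contribute at most $48N^2/L\le\varepsilon/4$ in absolute value. By Lemma 2 and (S2), so do the terms with $E=E'$. □

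**Lemma 4.** *Step 1 can always be carried out with $m\le2^{CL}(\log k+\log\log n)$.*

**Proof:** A round has at most $Lk^{2L+1}$ atoms, and $|R(t)|\le3(h+1)k^{2L+2}$. So (4) consists of at most $Z=3(h+1)L^2k^{6L+4}$ conditions.

Fix the history, and give $M_t$ independent Gaussian entries of mean 0 and variance $1/m$. For a fixed $z\ne0$, the standard chi-square bound is

$$\Pr\big[\,\big|\|M_tz\|^2-\|z\|^2\big|\ge\eta\|z\|^2\big]\le2e^{-m\eta^2/8}.$$

Applied to $a\pm a'$, it shows that a condition with $s=t$ fails with probability at most $4e^{-m\eta^2/8}$. If $s<t$, then $M_sa'$ is a fixed vector, and $\|M_sa'\|^2\le2$ by (4) in round $s$. So $\langle M_ta,M_sa'\rangle$ is a centered Gaussian of variance at most $2/m$, and the same bound holds.

With $m=\lceil8\eta^{-2}\ln(8Z)\rceil$, all conditions hold with probability at least $1/2$. They define an open set, so a deterministic method can take the first valid matrix in a fixed list of rational matrices. Finally, $\eta^{-2}\le2^{CL}$. □

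As in [18], accuracy on the atoms now passes to their short linear combinations.

**Proof of Theorem 1:** Say that $v$ *uses* round $t$ if $\phi_v(I)_t\ne0$ for some $I$. In that case $\max I\le t\le t_v$. The vector $\Delta_Iv$ is built from points $w\in A_{2L}(t_v)$ with $t_w\le\max I$, and these lie in $A_{2L}(t)$ by Lemma 1(a). So $\Delta_Iv$ is a combination of atoms of round $t$ whose coefficients have absolute sum at most $2\sum_{l=1}^L2^l\le2^{L+2}$. By (S1), all the vectors $y_t(v)$ can together be written in atoms of their own rounds with absolute coefficient sum at most $B$.

Let $u,v$ be neighbors, and suppose that $u$ uses $s$ and $v$ uses $t$, with $s\le t$. We claim that $s\in R(t)$. By (S1) and (3), $s$ is a landmark of a block containing $t_w$ for some $w\in A_{2L}(t_u)$. There are three cases.

- If $t_w>t$, the block contains $t$.
- If $t_w\le t\le t_u$, then $w\in A_{2L}(t)$ by Lemma 1(a).
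- If $t_u<t$, then $u$ is alive in round $t$, because $t\le t_v$ and $u,v$ are neighbors. So $w\in A_{2L+1}(t)$ by Lemma 1(b).

The claim holds in each case, and also with $u$ and $v$ exchanged. Thus (4) covers every pair of atoms in the expansion of $\langle f(u),f(v)\rangle$, and

$$\Big|\langle f(u),f(v)\rangle-\sum_s\langle y_s(u),y_s(v)\rangle\Big|\le\eta B^2=\varepsilon/2.$$

Together with Lemma 3, this proves (1). Lemma 4 and the bound on $N$ give the dimension. For a training point, $\mu_v$ is the point mass at 1. Then (S3) gives $f(v)=M_1\bar v$, which is linear in $v$. □

### 4.3 Approach to Find the Schedules

We need a stable way to choose a point in the range of a distribution. This is the interior point problem of differential privacy. The recursion below adapts those of [3,5], and we include its proof because we also need a small support and stability in the sup norm. Write $\mathrm{TV}$ for total variation distance.

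**Lemma 5.** *There is $\Lambda\le C^{\log^*n}$ and a rule that assigns to each probability measure $\lambda$ on $[n]$, with distribution function $H$, a probability measure $\pi_H$ such that:*

1. *$\pi_H$ has at most $\Lambda$ support points. Each lies between $\min\operatorname{supp}\lambda$ and $\max\operatorname{supp}\lambda$, and is a landmark of a block that meets $\operatorname{supp}\lambda$.*
2. *$\mathrm{TV}(\pi_H,\pi_{H'})\le\Lambda\|H-H'\|_\infty$.*

**Proof:** We use induction on $n$. For $n\le4$, take $\pi_H=\lambda$ and $\Lambda_n=4$.

Let $n\ge5$, so that $h+1<n$. Let $\kappa(j)$ be the largest mass of a block of level $j$. Then

$$G(j)=\min\{1,\max\{0,6\kappa(j)-4\}\}$$

is a distribution function on $\{0,\dots,h\}$. Draw $j$ from $\pi_G$. By induction, $\kappa(j)>2/3$, and $\kappa(j-1)<5/6$ if $j\ge1$. Take the unique block of level $j$ with mass above $2/3$. Output one of its landmarks $t$ with probability proportional to

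$$\omega(t)=\min\{\lambda[1,t],\ \lambda[t,2^h]\}.$$

The weights sum to at least $1/6$. This is clear for $j=0$. For $j\ge1$, let $t_1\le t_2<t_3$ be the first, middle and last landmarks, counted with repetition, and suppose that the sum is smaller. Since the block has mass above $2/3$, we have $\omega(t_1)=\lambda[1,t_1]$ and $\omega(t_3)=\lambda[t_3,2^h]$. If $\omega(t_2)=\lambda[1,t_2]$, the right half has mass above $5/6$. Otherwise the left half does. Both cases contradict $\kappa(j-1)<5/6$.

This defines $\pi_H$. It has at most $3\Lambda_{h+1}$ support points, and the rest of property 1 holds because each has positive weight.

Let $\delta=\|H-H'\|_\infty\le1/6$. Block masses differ by at most $2\delta$, so $\|G-G'\|_\infty\le12\delta$. The two levels can therefore be coupled to agree except with probability $12\Lambda_{h+1}\delta$. If they agree, the chosen blocks agree, because a block of $\lambda$-mass above $2/3$ has $\lambda'$-mass above $1/3$. Each weight differs by at most $\delta$, so the normalized weights are within $18\delta$ in total variation.

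Hence $\Lambda_n=17\Lambda_{h+1}$ suffices, the case $\delta>1/6$ being trivial. The recursion has depth $\log^*n+O(1)$. □

**Lemma 6.** *Schedules satisfying (S1)–(S3) exist with $N\le\exp(C^{\log^*n}/\varepsilon^2)$.*

**Proof:** Set

$$\alpha=(\varepsilon/32)^2,\qquad S=8\Lambda\varepsilon^{-1}\ln(2/\alpha),\qquad\theta=\alpha e^{-S},\qquad N=2/\theta+1.$$

Then $N\ge\Lambda$, and $N$ has the stated bound. We put $\mu[a,t]=0$ when $t<a$.

Mark each $t$ for which $(\mu[1,t-1],\mu[1,t]]$ contains an integer multiple of $\theta$. Let $\mathcal I_\mu$ consist of the marked singletons and the maximal runs of unmarked elements. There are at most $N$ intervals, and each is a singleton or has mass below $\theta$.

Let $I\in\mathcal I_\mu$ and $b=\max I$. If $\mu[b,n]<\alpha$, call $I$ *late* and put $\phi_\mu(I)=0$. The late intervals form a final segment of mass at most $\alpha+\theta\le2\alpha$. If $I$ is not late, then

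$$H_I(t)=\min\Big\{1,\ \frac1S\ln\frac{\theta+\mu[b,t]}{\theta}\Big\}$$

is the distribution function of a probability measure on $[b,n]\cap\operatorname{supp}\mu$. Let $\phi_\mu(I)$ be the entrywise square root of $\pi_{H_I}$. Lemma 5 gives (S1) and (S3).

To prove (S2), consider a nonempty cell $E=I\cap J$, and let $a=\min E$. Call $E$ *$\mu$-light* if

$$\theta+\mu[a,t]<\alpha\,(\theta+\nu[a,t])\quad\text{for some }t. \tag{7}$$

Define $\nu$-light cells symmetrically. Inequality (7) forces $\nu[a,t]>\theta$, and hence $\theta+\mu[a,t]\le2\alpha\,\nu[a,t]$.

Scan the $\mu$-light cells from left to right. Whenever the first element of a cell is not yet covered, select an interval $[a,t]$ as in (7). The selected intervals are disjoint, and every $\mu$-light cell starts in one of them. Among the cells starting in $[a,t]$, at most one extends beyond $t$. That cell is not a singleton, so its $\mu$-mass is below $\theta$. Thus the $\mu$-light cells have total $\mu$-mass at most

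$$\sum(\theta+\mu[a,t])\le2\alpha\sum\nu[a,t]\le2\alpha.$$

The cells that are $\mu$-light or lie in a late $I$ therefore have $\mu$-mass at most $4\alpha$. By the Cauchy–Schwarz inequality, they contribute at most $2\sqrt\alpha$ to (S2). The same holds for the cells that are $\nu$-light or lie in a late $J$. Together these contribute at most $\varepsilon/8$.

For any other cell, $(\theta+\mu[a,t])/(\theta+\nu[a,t])$ lies in $[\alpha,1/\alpha]$ for all $t$. Moreover, $0\le\mu[a,t]-\mu[\max I,t]\le\theta$, and likewise for $\nu$ and $J$. Therefore

$$\frac\alpha2\le\frac{\theta+\mu[\max I,t]}{\theta+\nu[\max J,t]}\le\frac2\alpha,$$

and $\|H_I-H_J\|_\infty\le\ln(2/\alpha)/S$. Since $\sqrt{xy}\ge\min\{x,y\}$, Lemma 5 gives

$$1-\langle\phi_\mu(I),\phi_\nu(J)\rangle\le\mathrm{TV}(\pi_{H_I},\pi_{H_J})\le\varepsilon/8.$$

As $\sum_E\sqrt{\mu(E)\nu(E)}\le1$, these cells contribute at most $\varepsilon/8$. □

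### 4.4 Shift Invariance of the Algorithm

Let $x_0$ be the mean of the training set, and apply Algorithm 1 to the vectors $x_i-x_0$. The output is then unchanged by any common shift of the data. By (1), the squared distance between neighbors $i,j$ has error at most $\varepsilon(\|x_i-x_0\|+\|x_j-x_0\|)^2$. The method of the next section removes the dependence of the error on a center.

## 5 Preserving Distances at All Scales

We first turn an additive error into a Lipschitz bound, again online. The proof follows the usual proof of Kirszbraun's theorem [14]. To stop errors from accumulating, we impose in advance the constraints of every input that could still arrive.

**Lemma 7.** *Let $\xi>0$. Suppose that pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R^m$ arrive one by one, and $\|y_i-y_j\|\le\|x_i-x_j\|+\xi$ for all $i,j$. Then one can choose $g_i\in\mathbb R^m$ online so that*

$$\|g_i-y_i\|\le8\xi,\qquad\|g_i-g_j\|\le4\|x_i-x_j\|.$$

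**Proof:** Let $Z_i$ be the set of pairs $(z,y)$ with $\|y-y_j\|\le\|z-x_j\|+\xi$ for all $j\le i$. These sets decrease, and $(x_i,y_i)\in Z_i$. It suffices to choose $g_i$ so that

$$\|g_i-g_j\|^2\le16\|x_i-x_j\|^2\quad\text{for all }j<i, \tag{8}$$

$$\|g_i-y\|^2\le16\|x_i-z\|^2+64\xi^2\quad\text{for all }(z,y)\in Z_i. \tag{9}$$

Assume that this was done before step $i$. Each constraint is a compact ball, so it is enough to satisfy any finite family of them that includes (9) for $(x_i,y_i)$. Write these constraints as $\|g-c_a\|^2\le16\|x_i-z_a\|^2+e_a$, where $e_a\in\{0,64\xi^2\}$. Let $g$ minimize the largest excess of the left side over the right side. Suppose that this excess $\tau$ is positive.

Put $\rho=\sqrt{64\xi^2+\tau}$, so that $\|g-y_i\|\le\rho$ and $\xi\le\rho/8$. An active constraint of type (9) satisfies

$$4\|x_i-z_a\|\le\|g-c_a\|\le\rho+\|x_i-z_a\|+\xi.$$

Hence $\|x_i-z_a\|\le3\rho/8$ and $\|c_a-y_i\|\le\rho/2$. It follows that any two active constraints satisfy

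$$\|c_a-c_b\|^2\le16\|z_a-z_b\|^2+e_a+e_b+\tau.$$

Indeed, if both have type (9), the left side is at most $\rho^2$. Otherwise the inequality follows from (8) or (9) at an earlier step.

By optimality, $g=\sum_a\lambda_ac_a$ is a convex combination of active centers. Therefore

$$\sum_a\lambda_a\|g-c_a\|^2=\frac12\sum_{a,b}\lambda_a\lambda_b\|c_a-c_b\|^2\le\sum_a\lambda_a\big(16\|x_i-z_a\|^2+e_a\big)+\frac\tau2.$$

But every active constraint has excess $\tau$, a contradiction. □

We now combine the scales by Assouad's method [1], using the Gaussian kernel as in [2,7].

**Proof of Theorem 2:** Translate the data so that $x_1=0$, which makes the method shift invariant. Let $\gamma=1+\varepsilon/4$ and $s_j=\gamma^j$ for $j\in\mathbb Z$. Define

$$\psi(r)=\sqrt{2-2e^{-r^2/2}}\le\min\{\sqrt2,r\},\qquad D(\delta)=\sum_js_j^{2\beta}\,\psi(\delta/s_j)^2.$$

The series converges and is increasing in $\delta$. Also $D(\gamma\delta)=\gamma^{2\beta}D(\delta)$ and $D(1)\ge\psi(1)^2>1/2$. Hence

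$$\gamma^{-1}\delta^\beta\le\sqrt{D(\delta)/D(1)}\le\gamma\,\delta^\beta. \tag{10}$$

Let $\xi\le1/9$ be chosen below. For each $j$, the kernel $\exp(-\|x-x'\|^2/2s_j^2)$ is positive semidefinite. Its unit feature vectors can be given coordinates in $\mathbb R^n$ online by the Gram–Schmidt process. Apply Theorem 1 to them, with $k=n$ and accuracy $\xi^2/4$. Squared distances then have error at most $\xi^2$, so distances have error at most $\xi$.

Next apply Lemma 7 to the points $x_i/s_j$ and these images. We obtain an online map $g^j$ with $\|g^j(x)\|\le2$. For data points $x,x'$ at distance $\delta$, it satisfies

$$\|g^j(x)-g^j(x')\|\le4\min\{1,\delta/s_j\},\qquad\big|\,\|g^j(x)-g^j(x')\|-\psi(\delta/s_j)\big|\le17\xi. \tag{11}$$

For an integer $P$ chosen below, let $G(x)$ be the concatenation of the $2P+1$ vectors

$$G_a(x)=\sum_{j\equiv a\ (\mathrm{mod}\ 2P+1)}s_j^\beta\,\big(g^j(x)-g^j(x_1)\big).$$

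These series converge by (11). Output $f(x)=G(x)/\sqrt{D(1)}$.

If $\delta=0$, the images agree by (11). Otherwise choose $j_0$ with $s_{j_0}\le\delta<\gamma s_{j_0}$. With $b=\min\{\beta,1-\beta\}$, we have

$$T:=\sum_{|j-j_0|>P}s_j^\beta\min\{1,\delta/s_j\}\le\frac{2\gamma^{-bP}}{1-\gamma^{-b}}\,\delta^\beta.$$

Each residue class has exactly one index with $|j-j_0|\le P$. Discarding all other indices changes $\|G(x)-G(x')\|$ by at most $4T$, and changes $\sqrt{D(\delta)}$ by at most $2T$. For the remaining indices we use the second part of (11). This gives

$$\big|\,\|G(x)-G(x')\|-\sqrt{D(\delta)}\,\big|\le6T+17\xi(2P+1)\gamma^P\delta^\beta.$$

Choose $P$ and then $\xi$, depending only on $\varepsilon$ and $\beta$, so that the right side is at most $\varepsilon\delta^\beta/2$. By (10), the relative error of $f$ is at most $\varepsilon/\sqrt2+\varepsilon/4<\varepsilon$. The dimension is $2P+1$ times that of Theorem 1 at accuracy $\xi^2/4$. □

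## 6 Conclusion

We proved that adversarially chosen points can be added to an embedding, without moving any earlier point, in nearly the dimension needed offline. No fixed map has this property, so flexibility is necessary as well as sufficient. The dependence on $\varepsilon$ in our bound is doubly exponential, and the results are not meant as practical algorithms. We do not know whether this dependence, the factor involving $\log^*n$, or the term $\log\log n$ is needed. Theorem 2 also leaves the endpoint $\beta=1$ open.
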